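# Minimax Rates, up to Logarithms, for Each Number of Communication Rounds in Distributed Expectile Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We determine, up to logarithmic factors, how accurately the minimizer of the population expectile loss can be estimated in $R$ rounds of communication. Each of $K$ machines holds $n\ge p\log^{12}(nK)$ i.i.d. observations with $p$ well-conditioned sub-Gaussian covariates. The level is $\tau\ne1/2$, and messages have length $p$ times a power of $\log(nK)$. The minimax error follows an explicit recursion governed by the Hölder exponent $\alpha\in[0,1]$ of the conditional distribution function of the response. The lower bound holds for arbitrary interactive protocols, and a kink-corrected Newton algorithm attains it. If no continuity is assumed and $K\le n$, the rate is $\sqrt{p/(nK)}+(p/n)^{(R+1)/2}$, so the surrogate loss iteration is optimal at every round. If the conditional density is bounded and $K\le p$, the second term becomes $(p/n)^{5\cdot2^{R-3}}$. For bounded densities, the lower bound also holds in the correctly specified model with Gaussian covariates.

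**INDEX TERMS** Expectile regression, surrogate loss, communication rounds, minimax lower bound, distributed Newton method.

## I. INTRODUCTION

When a sample is spread over many machines, each exchange of messages requires the whole system to synchronize. The number of rounds needed to match the pooled estimator is therefore a basic cost of distributed inference.

Averaging local estimators takes one round, but its bias limits the number of machines [1]. Surrogate loss methods [2]–[4] remove this limit by iteration. The workers send gradients, the master minimizes a corrected local loss, and the error contracts geometrically.

Newey and Powell [5] defined expectile regression through the loss
$$\phi_\tau(u)=w(u)u^2,\qquad w(u)=|\tau-1\{u<0\}|.$$
For $\tau\neq1/2$, its derivative has a kink at zero. Hu, Li and Wu [6] adapted the surrogate method to this loss through their IL-ADMM algorithm, and observed that a few rounds recover the accuracy of the pooled fit. This raises two questions. How many rounds are necessary, and can another method make better use of them?

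Published lower bounds do not settle these questions. The bit bounds in [7] present no obstacle once every machine can send a vector. The results of [8], [9] concern noninteractive protocols, and those of [10] restrict access to the loss to an oracle. Arjevani and Shamir [11] obtained multi-round bounds under a structural assumption on the algorithm. They noted that those bounds do not cover randomly partitioned data, and asked for multi-round bounds without the structural assumption.

In this article we answer both questions, up to logarithmic factors, for i.i.d. data, well-conditioned sub-Gaussian covariates and messages of nearly linear length. The target is the population minimizer, which is the quantity that the pooled fit estimates. Suppose, for illustration, that $K\le p$ and that $n/p$ grows faster than every power of $\log(nK)$.

- Without a continuity assumption on the response, about $\log K/\log(n/p)$ rounds are necessary at every fixed $\tau\ne1/2$. The surrogate iteration attains this number. At $\tau=1/2$, one round suffices.
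- Any positive Hölder exponent reduces the number of rounds exponentially.
- With a bounded conditional density, one, two, three and four rounds support about $(n/p)^{3/2}$, $(n/p)^4$, $(n/p)^9$ and $(n/p)^{19}$ machines, and no more.

Several ideas are borrowed. Our algorithm uses the stochastic Neumann series of [12] and averages debiased Newton steps, as in [13], [14]. To these we add a correction for the kink. The lower bound is organized like pointer chasing [15], and each link is hidden by matching Gaussian moments, as in [16]. Truncating posteriors and orthogonalizing independent copies of the parameter come from memory lower bounds [17], [18]. A related information bound for noiseless Gaussian regression appears in [19].

The article is organized as follows. Section II formulates the problem, Section III gives the algorithm, and Section IV states the theorems. Section V discusses their scope, and the Appendix contains the proofs.

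## II. EXPECTILE REGRESSION WITH LIMITED COMMUNICATION

Each of $K$ machines holds $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$. Machine 1 is the master and the others are workers. Write
$$N=nK,\qquad \ell=\log N,\qquad h=\sqrt{p/n},\qquad h_N=\sqrt{p/N}.$$
Put $e_\beta=y-x^T\beta$, $\psi(u)=w(u)u$ and $\Psi(\beta)=E[x\psi(e_\beta)]$. The target is
$$\beta_0=\arg\min_\beta E\phi_\tau(e_\beta),\qquad\text{so that }\Psi(\beta_0)=0.$$
The model is *correctly specified* if $E[\psi(e_{\beta_0})\mid x]=0$.

Let $L_1$ and $L_N$ be the average losses on the master and on the whole sample. Let $\mathcal B$ be the unit ball of the Euclidean norm $\|\cdot\|$. The surrogate iteration starts from $\beta^{(0)}=\arg\min_{\mathcal B}L_1$ and sets
$$\beta^{(r)}=\arg\min_{\beta\in\mathcal B}\Big\{L_1(\beta)+\big\langle\nabla L_N(\beta^{(r-1)})-\nabla L_1(\beta^{(r-1)}),\beta\big\rangle\Big\}.\tag{1}$$
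This is the outer iteration of IL-ADMM [6], with each inner problem solved exactly.

We compare it with all $(R,B)$-*protocols*. In each of $R$ rounds, the master broadcasts a message of unlimited length, and then every worker returns $B$ bits. Finally, the master outputs $\hat\beta$. Computation is unrestricted, observations may be reused, and shared randomness is allowed.

For a class $\mathcal P$ of laws, let $\mathcal E_R(\mathcal P)$ be the infimum of all $e$ for which some $(R,B)$-protocol satisfies
$$\sup_{P\in\mathcal P}P(\|\hat\beta-\beta_0\|>e)\le1/4 .$$
For $\alpha\in[0,1]$, the rates will be expressed through
$$F(\delta)=\delta^{1+\alpha}\min\Big\{1,\ \sqrt{\frac pK},\ \sqrt{\frac p{n\delta^\alpha}}\Big\},\qquad \rho_0=h,\quad\rho_r=F(\rho_{r-1}).\tag{2}$$

## III. KINK-CORRECTED NEWTON ALGORITHM

For a current estimate $b$, define
$$H(b)=E[w(e_b)xx^T],\qquad \mathcal N(b)=b+H(b)^{-1}\Psi(b),$$
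$$\xi(b,\beta)=\{w(e_b)-w(e_\beta)\}e_\beta,\qquad V(b,\beta)=E[x\,\xi(b,\beta)].$$
Since $\psi(e_\beta)=w(e_b)e_\beta-\xi(b,\beta)$, we have the exact identity
$$\Psi(\beta)=H(b)\{\mathcal N(b)-\beta\}-V(b,\beta).\tag{3}$$
The Newton point $\mathcal N(b)$ can be estimated by averaging nearly unbiased local estimates. The kink term $V$ involves only observations whose residual changes sign, so it can be estimated from observations with small residuals.

Let $M$ and $\alpha$ be the constants in the conditions of Section IV. Set
$$\gamma=\frac1M,\qquad\lambda=\frac{\min(\tau,1-\tau)}M,\qquad T=\Big\lceil\frac{4\ell}{\gamma\lambda}\Big\rceil,\qquad n_0=\lfloor n/\ell^3\rfloor,$$
$$D_0=\ell^4h,\qquad D_r=\ell^4\max\{h_N,F(D_{r-1})\}.$$
A *batch* consists of $n_0$ local observations. No observation is used twice.

**Algorithm 1: Kink-Corrected Newton Algorithm**

The master obtains $\beta^{(0)}$ by minimizing the loss of one batch over $\mathcal B$.

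For $r=1,\dots,R$, put $b=\beta^{(r-1)}$ and $D=D_{r-1}$, and do the following.

1. The master broadcasts $b$. Each machine computes the average $g$ of $x\psi(e_b)$ over $n_r$ observations, where $n_r=n_0$ for $r<R$ and $n_R=\lfloor n/2\rfloor$.
2. Starting from $v_0=0$, each machine runs $v_t=v_{t-1}+\gamma(g-\hat H_tv_{t-1})$ for $t\le T$, and sends $v_T$. Here $\hat H_t$ averages $w(e_b)xx^T$ over a batch.
3. For each $t\le T$, every worker also sends one observation. It then inspects $m=\min\{n_0,\lceil(\ell D)^{-\alpha}\rceil\}$ more, and sends those with $|e_b|\le\ell D$.
4. The master adds the mean of the $K$ vectors $v_T$ to $b$ and calls the result $\bar\beta$. If $F(D)=D^{1+\alpha}$ or $\tau=1/2$, it sets $\beta^{(r)}=\bar\beta$.
5. Otherwise it sets $\beta^{(r)}=b_T$, where $b_0=b$ and
$$b_t=\operatorname{Proj}_{\{\beta:\|\beta-b\|\le D\}}\Big[b_{t-1}+\gamma\big\{\tilde H_t(\bar\beta-b_{t-1})-\tilde V_t(b_{t-1})\big\}\Big].$$
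The matrix $\tilde H_t$ averages $w(e_b)xx^T$ over the $K-1$ single observations with index $t$ and one batch of the master. The vector $\tilde V_t(\beta)$ averages $x\xi(b,\beta)1\{|e_b|\le\ell D\}$ over the $(K-1)m$ inspected observations with index $t$ and another batch of the master.

Return $\hat\beta=\beta^{(R)}$.

An observation is sent as $(x,e_b)$ together with the exact sign of $e_b$. Real numbers are rounded to multiples of $N^{-5}$. The algorithm aborts if a message exceeds $B$ bits.

*Remark 1:* The three terms in (2) are the errors of an exact Newton step, of a correction computed from forwarded observations, and of a correction computed from the master's data.

## IV. MINIMAX ANALYSIS

Let $\mathcal P_\alpha$ be the class of laws satisfying the following conditions.

**(C1)** $\|\beta_0\|\le1$.

**(C2)** $E[xx^T]\succeq M^{-1}I$, and $E\exp\{(x^Tv)^2/M\}\le2$ for every unit vector $v$.

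**(C3)** $E[e_{\beta_0}^2(1+\|x\|^2)]\le Mp$.

**(C4)** Almost surely, $P(y\in I\mid x)\le M|I|^\alpha$ for every interval $I$.

Condition (C4) is void for $\alpha=0$. For $\alpha=1$, it says that the conditional density is bounded.

Fix $\tau\in(0,1)$, a constant $a\ge3$, and a sufficiently large $M\ge M_0(\tau)$. Constants $c,C>0$ depend only on $(\tau,M,a)$. Throughout, $N$ exceeds a threshold depending on the same quantities, and $1\le R\le\ell$. Put $\Gamma_R=\sum_{i=0}^R(1+\alpha)^i$.

**Theorem 1 (Upper Bound):** Suppose $n\ge p\ell^{12}$ and $B\ge p\ell^3$. For every law in $\mathcal P_\alpha$, with probability at least $3/4$, Algorithm 1 satisfies
$$\|\hat\beta-\beta_0\|\le Ch_N+\ell^{4\Gamma_R}\rho_R.$$
For $\tau=1/2$, the second term can be omitted.

**Theorem 2 (Lower Bound for All Protocols):** Suppose $\tau\ne1/2$, $n\ge p$ and $B\le\ell^a\max\{p,p^2/K\}$. Then
$$\mathcal E_R(\mathcal P_\alpha)\ge c\big(h_N+\ell^{-(a+14)\Gamma_R}\rho_R\big).$$
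For $\alpha=1$, the same bound holds over the correctly specified laws in $\mathcal P_1$ with $x\sim N(0,I_p)$.

**Theorem 3 (Surrogate Iteration):** Suppose $n\ge p\ell^{12}$. For every law in $\mathcal P_0$, with probability at least $3/4$, iteration (1) with messages of $O(p\ell)$ bits satisfies
$$\|\beta^{(R)}-\beta_0\|\le Ch_N+(\ell h)^{R+1}.$$

Theorem 3 is a contraction bound of the kind known from [3], [4]. For $\alpha=0$ and $K\le n$ we have $\rho_R=h^{R+1}$, so Theorem 2 shows that this bound is optimal up to logarithms. That one round can suffice for least squares is also known [20].

For fixed $R$, Theorems 1 and 2 differ by a power of $\ell$. They also give the correct exponent when $R$ grows. Indeed, $\rho_R\le h^{R+1}$ and $\rho_R\le h^{(1+\alpha)^R}$. If $\alpha$ is fixed and $\log(n/p)/\log\ell\to\infty$, it follows that $\ell^{\Gamma_R}=\rho_R^{-o(1)}$ uniformly in $R$.

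When $K\le p$, recursion (2) gives $\rho_R=h^{\kappa_R}$, where
$$\kappa_0=1,\qquad\kappa_R=\max\{(1+\alpha)\kappa_{R-1},\ 1+(1+\alpha/2)\kappa_{R-1}\}.$$
In particular, $\kappa_R=5\cdot2^{R-2}$ for $\alpha=1$ and $R\ge1$. The inequality $\rho_R\le h_N$ is then equivalent to $K\le(n/p)^{\kappa_R-1}$. Since $(1+\alpha)^R\le\kappa_R\le\Gamma_R$, we obtain the following consequence.

**Corollary 1 (Number of Rounds):** Assume the hypotheses of Theorems 1 and 2, with $\alpha$ fixed and $\log(n/p)/\log\ell\to\infty$. Let $R^*$ be the least $R\ge1$ with $\mathcal E_R(\mathcal P_\alpha)\le C_*h_N$, where $C_*$ is a sufficiently large constant. Then
$$R^*=\begin{cases}(1+o(1))\dfrac{\log K}{\log(n/p)}+O(1),&\alpha=0,\ K\le n,\\[3mm] \log_{1+\alpha}\Big(1+\dfrac{\log K}{\log(n/p)}\Big)+O_\alpha(1),&\alpha>0,\ K\le p.\end{cases}$$

## V. DISCUSSION

The value of a round depends on how much probability can lie near the kink of the loss. If this probability is unrestricted and $K\le n$, the surrogate iteration of [6] is optimal up to logarithms. Under any positive Hölder exponent, superlinear convergence is possible, at the rate given by (2). Longer messages do not improve these rates as long as the total upload in a round is at most the size of one $p\times p$ matrix.

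Some questions remain. For $\alpha<1$, our hard laws are misspecified, and we do not determine the rate over correctly specified laws alone. We also do not treat messages longer than those allowed in Theorem 2. Finally, Algorithm 1 requires $\alpha$ and $M$, and its logarithmic factors have not been optimized for practical use.

## APPENDIX: PROOFS OF THE THEOREMS

For $t>0$, put $\rho_0(t)=th$ and $\rho_r(t)=tF(\rho_{r-1}(t))$. The function $F$ is increasing, and $F(\delta)/\delta^{1+\alpha}$ is nonincreasing. Hence
$$\rho_r(t)\le t^{\Gamma_r}\rho_r\quad(t\ge1),\qquad\rho_r(t)\ge t^{\Gamma_r}\rho_r\quad(t\le1).\tag{A.1}$$

By (C2), the eigenvalues of $H(b)$ lie in $[\lambda,M]$. Moreover,
$$\Psi(\beta)=-\int_0^1H(\beta_0+t(\beta-\beta_0))\,dt\;(\beta-\beta_0).$$
Therefore
$$\begin{gathered}\lambda\|\beta-\beta_0\|\le\|\Psi(\beta)\|\le M\|\beta-\beta_0\|,\\ \|\beta+\gamma\Psi(\beta)-\beta_0\|\le(1-\gamma\lambda)\|\beta-\beta_0\|.\end{gathered}\tag{A.2}$$

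We use two standard facts. First, under (C2), the average of $xx^T$ over at least $p\ell^2$ observations has eigenvalues in $[1/(2M),2M]$ with probability $1-o(1)$ [21, Ch. 4]. The corresponding empirical loss is then $\lambda$-strongly convex. Second, the minimizer over $\mathcal B$ of a $\lambda$-strongly convex function $f$ is within $\|\nabla f(\beta_0)\|/\lambda$ of $\beta_0$.

### Proof of Theorem 1

The batches use at most $C\ell^2n_0\le n/2$ observations per machine, so the algorithm is well defined. Since $h\le\ell^{-6}$ and $F(\delta)\le h\delta$ for $\delta\le1$,
$$D_r=\max\{\ell^4h_N,\rho_r(\ell^4)\}\le\ell^{-2}.$$
The two facts above and (C3) give $\|\beta^{(0)}-\beta_0\|\le D_0$ with probability $1-o(1)$.

Consider round $r$. Condition on the past, and suppose that $\|b-\beta_0\|\le D$. Write $\|\cdot\|_{L^2}$ for the conditional root mean square norm.

*The kink term.* Put $t=x^T(b-\beta)$. If $\xi(b,\beta)\ne0$, the two residuals lie on opposite sides of zero. Thus $|\xi(b,\beta)|\le|t|1\{|e_b|\le|t|\}$. By (C2) and (C4),
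$$\|V(b,\beta)\|\le C\|b-\beta\|^{1+\alpha},\qquad E\|x\xi(b,\beta)\|^2\le Cp\|b-\beta\|^{2+\alpha}.\tag{A.3}$$
Taking $\beta=\beta_0$ in (3) gives $\|\mathcal N(b)-\beta_0\|\le CD^{1+\alpha}$. For $\tau=1/2$, it gives $\mathcal N(b)=\beta_0$.

*The Newton step.* Write $H=H(b)$. An average $\hat H$ of $k$ independent matrices $w(e_b)xx^T$ satisfies
$$E\|(\hat H-H)v\|^2\le Cp\|v\|^2/k.\tag{A.4}$$
The errors $z_t=v_t-H^{-1}g$ obey
$$z_t=(I-\gamma H)z_{t-1}-\gamma(\hat H_t-H)v_{t-1}.$$
The last term is conditionally centered, so $\|E[z_T\mid g]\|\le CN^{-2}\|g\|$. By (A.4),
$$\|z_t\|_{L^2}\le(1-\gamma\lambda/2)\|z_{t-1}\|_{L^2}+C\sqrt{p/n_0}\,\|g\|_{L^2}.$$
Conditions (C2) and (C3) give $E\|g-\Psi(b)\|^2\le Cp/n_r$. Consequently,
$$\|z_T\|_{L^2}^2\le C\frac p{n_0}\Big(D^2+\frac p{n_0}\Big)\le\frac{Cp}n.$$
Averaging over the independent machines, including their rounding errors, yields
$$\|\bar\beta-\mathcal N(b)\|_{L^2}\le C\epsilon_r,\qquad\epsilon_r:=\sqrt{p/(Kn_r)}.\tag{A.5}$$

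*The correction.* Suppose Step 5 is used. For $\|\beta-b\|\le D$, the indicator in $\tilde V_t$ removes a nonzero term only if $|x^T(b-\beta)|>\ell D$. By (C2), the resulting bias is at most $N^{-2}$. Rounding changes an update by at most $CN^{-2}$ in $L^2$, because $w(e_b)$ is sent exactly and $\psi$ is Lipschitz.

Apart from these errors, (3) shows that the conditional mean of the update direction is
$$\Psi(b_{t-1})+H\{\bar\beta-\mathcal N(b)\}.$$
The projection does not increase the distance to $\beta_0$. Also,
$$\|\bar\beta-b_{t-1}\|_{L^2}\le C\epsilon_r+CD^{1+\alpha}+\|b_{t-1}-\beta_0\|_{L^2}.$$
Combining (A.2)–(A.5), we obtain
$$\begin{aligned}\|b_t-\beta_0\|_{L^2}\le{}&(1-\gamma\lambda/2)\|b_{t-1}-\beta_0\|_{L^2}+C\epsilon_r\\&+CD^{1+\alpha}\sqrt{\frac p{n_0+K-1}}+CD^{1+\alpha/2}\sqrt{\frac p{n_0+(K-1)m}}.\end{aligned}$$
The last denominator is at least $n_0$. It either equals $Kn_0$ or is at least $K(\ell D)^{-\alpha}$. Since $F(D)<D^{1+\alpha}$ in Step 5, the last two terms are at most $C\{h_N+\ell^2F(D)\}$.

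Thus, whichever of Steps 4 and 5 gives the output,
$$\|\beta^{(r)}-\beta_0\|_{L^2}\le C\{\epsilon_r+\ell^2F(D)\}.$$
For $r<R$, Chebyshev's inequality gives $\|\beta^{(r)}-\beta_0\|\le D_r$ except with probability $C\ell^{-4}$. For $r=R$, we have $\epsilon_R\le Ch_N$ and
$$\ell^2F(D_{R-1})\le h_N+\ell^{-2}\rho_R(\ell^4).$$
Chebyshev's inequality and (A.1) give the stated bound with probability $0.9-o(1)$. For $\tau=1/2$, use (A.5) directly.

*Message length.* By (C4), the number of inspected observations that a worker sends in one round is binomial with mean at most $TmM(2\ell D)^\alpha\le C\ell$. It is $O(\ell)$ except with probability $N^{-3}$. With probability $1-o(1)$, all transmitted numbers have absolute value at most $N$. All messages then have $O(p\ell^2)\le B$ bits. ∎

### Proof of Theorem 2

The class contains the Gaussian linear models whose noise is shifted to have $\tau$-expectile zero. The classical lower bound for these models gives $\mathcal E_R\ge ch_N$, even with pooled data (see the testing bounds in [22, Ch. 2]).

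Put $\delta_j=\rho_j(\ell^{-a-14})$ for $j\ge0$, and $\delta_{-1}=1/\ell$. By (A.1), it suffices to prove $\mathcal E_R\ge\delta_R/5$ when $\delta_R>h_N$. Since $\delta_R\le\ell^{-14}\sqrt p\,h_N$, we may assume $p\ge\ell^6$. We may also assume $B\ge p$. Set
$$d=\Big\lfloor\frac p{R+1}\Big\rfloor\ge\frac p{4\ell},\qquad\theta=\ell^{-a-7}\min\{1,\sqrt{p/K}\}.$$

Choose disjoint coordinate blocks $0,\dots,R$ of size $d$. Under the prior $\pi$, let $\beta=\Delta_0+\dots+\Delta_R$, where the $\Delta_j$ are independent and $\Delta_j$ is uniform on the sphere of radius $\delta_j$ in block $j$. Write $t_j=x^T\Delta_j$.

For a subspace $U$ of block $j$ with $\dim U\le d/2$,
$$\pi\{\operatorname{dist}(\Delta_j,U)\le\delta_j/4\}\le e^{-d/8}.\tag{A.6}$$
To see this, represent $\Delta_j$ by a standard Gaussian vector $g$. The event requires $\|g\|^2\ge2d$ or $\|g_{U^\perp}\|^2\le d/8$. Each has probability at most $e^{-0.15d}$ by the chi-square Chernoff bound.

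A *chain* consists of a law $Q$ for $z=(J,x,y)$, with a label $J\in\{*,0,\dots,R\}$, and functions $u_j=u_j(y,t_0,\dots,t_j)$, with $u_*=0$. The law $Q$ does not depend on $\beta$. We require the following for every $\beta$ in the support of $\pi$.

**(H1)** $E_Q[u_j\mid J=j]=0$, $|u_0|\le1/2$, $|u_j|\le\theta$ for $j\ge1$, and $E_Qu_J^2\le p/(n\ell^5)$.

**(H2)** Given $J=j\ge1$, block $j-1$ of $x$ is standard Gaussian under $Q$ and independent of the rest of $(x,y)$. If the argument $t_{j-1}$ is replaced by any Gaussian variable with standard deviation at least $\delta_{j-1}/4$, and the other arguments are fixed, then $|Eu_j|\le\theta N^{-10}$.

**Proposition 1:** Given a chain, draw $\beta\sim\pi$ and then draw the observations independently from $(1+u_J)Q$. Every $(R,B)$-protocol satisfies $P(\|\hat\beta-\beta\|\le\delta_R/4)=o(1)$, uniformly over protocols, even if the labels are observed.

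Steps 1–3 prove the proposition. Steps 4 and 5 construct the chains.

#### Step 1: One observation

Fix $r\in\{1,\dots,R\}$ and $\Delta_0,\dots,\Delta_{r-2}$. Put $\omega=(\Delta_{r-1},\dots,\Delta_R)$, and write $\pi$ also for its prior.

**Lemma 1:** Let $\mu$ be a measure of mass at most one with $d\mu/d\pi\le e^{d/9}$. For $j\ge r$, the function $\bar u(z)=\int u_j(z;\omega)\,\mu(d\omega)$ satisfies
$$E_Q\Big[\exp\Big(\frac{d\,|\bar u|}{8\theta}\Big)\Bigm|J=j\Big]\le1+\frac1N.$$

*Proof:* Let $q=\lfloor d/2\rfloor$ and $v=\bar u/\theta\in[-1,1]$. Complete $\mu$ to a probability measure by adding a point at which $u_j=0$. For independent draws $\omega^1,\dots,\omega^q$,
$$E(1\pm v)^q=E\prod_{i=1}^q\{1\pm u_j(z;\omega^i)/\theta\}.$$
Draws of the added point contribute a factor of one and can be ignored. Call another draw *stale* if its vector $\Delta_{j-1}^i$ is within $\delta_{j-1}/4$ of the span of the earlier such vectors. By (A.6), this has conditional probability at most $e^{-d/72}$.

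Fix the draws. All factors are nonnegative, and we bound each stale factor by 2. For the last remaining factor, integrate $x$ along the component of $\Delta^i_{j-1}$ orthogonal to the earlier span. The earlier factors do not depend on this coordinate, and (H2) bounds the integral by $1+N^{-10}$. Repeating this and then averaging over the draws gives
$$E(1\pm v)^q\le(1+N^{-10})^q(1+e^{-d/72})^q\le1+N^{-8}.$$
Adding the two inequalities gives $Ev^2\le N^{-8}$. The lemma now follows from
$$e^{d|v|/8}\le(1+|v|)^q\le(1+v)^q+(1-v)^q-1+q|v|.\qquad∎$$

#### Step 2: One message

We first truncate the local likelihood. For a local sample, multiply the factors $1+u_j(z_i)$ with $J_i=j$ in order. Stop as soon as the running product leaves $(e^{-d/\ell^3},e^{d/\ell^3})$, and call the result $Y_j$. By (H1),
$$P_\beta=\Big(\prod_{j=0}^RY_j\Big)Q^n,\qquad S_{r,\beta}=\Big(\prod_{j<r}Y_j\Big)Q^n$$
are probability measures. The second depends only on $\Delta_0,\dots,\Delta_{r-1}$. With $\zeta=d/\ell$, every product of running values of the $Y_j$, over distinct labels, lies in $[e^{-\zeta},e^\zeta]$.

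Under the untruncated sampling law, each unstopped product is a submartingale with mean at most $e^{p/\ell^5}$, and its reciprocal is a martingale with mean one. By Doob's inequality, the probability that any product on any machine is stopped is at most
$$2K(R+1)\exp(p/\ell^5-d/\ell^3)=o(1).$$
The two laws agree where no product is stopped. We may therefore assume that the local samples have law $P_\beta$.

Put $\eta=\ell^{-4}\max\{p/K,\sqrt{p/K}\}$. The assumption on $B$ gives $\eta/\theta\ge\ell^3B/p$.

**Lemma 2:** Fix $r$ and $\Delta_0,\dots,\Delta_{r-2}$. If $Q^n(A)\ge e^{-4\ell B}$, then
$$e^{-\eta}\le P_\beta(A)/S_{r,\beta}(A)\le e^\eta\tag{A.7}$$
for all $\omega$ outside a set of prior probability at most $2e^{-d/10}$.

*Proof:* Suppose that one of the two inequalities fails on a set $\Omega$ with $\pi(\Omega)>e^{-d/10}$. Let $P_\mu$ and $S_\mu$ be the mixtures of $P_\beta$ and $S_{r,\beta}$ under $\mu=\pi(\cdot\mid\Omega)$.

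Reveal all labels, and all observations whose label is $*$ or less than $r$. Then reveal the other observations one at a time. Bayes' formula gives
$$X:=\frac{dP_\mu}{dS_\mu}=\prod_{i:\,J_i\ge r}\{1+\bar u_i(z_i)\}.$$
Here $\bar u_i$ integrates $u_{J_i}$ against the current posterior under $P_\mu$, restricted to those $\omega$ for which $Y_{J_i}$ has not stopped. This measure has density at most $e^{d/10+2\zeta}\le e^{d/9}$ with respect to $\pi$.

Under $S_\mu$, the next observation has conditional law $Q(\cdot\mid J_i)$. Applying Lemma 1 successively, and then Markov's inequality, gives
$$S_\mu\Big(\sum_i|\bar u_i|>\frac\eta4\Big)\le\exp\Big(1-\frac{d\eta}{32\theta}\Big)\le e^{-\ell^2B/200}.$$
Outside this event, $|\log X|\le\eta/2$. In addition, $X\le e^\zeta$ everywhere and $S_\mu(A)\ge e^{-\zeta-4\ell B}$. Hence
$$e^{-\eta/2}(1-N^{-2})\le P_\mu(A)/S_\mu(A)\le e^{\eta/2}+N^{-2}.$$
Since $\eta\ge1/N$, this ratio lies in $[e^{-\eta},e^\eta]$, contradicting the choice of $\Omega$. ∎

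**Lemma 3:** Fix $r$ and $\Delta_0,\dots,\Delta_{r-2}$. Suppose $Q^n(A)\ge e^{-2\ell B}$, and partition $A$ into at most $2^B$ cells $A_i$. For all $\omega$ outside a set of prior probability at most $5e^{-d/20}$,
$$\sum_i\frac{P_\beta(A_i\mid A)^2}{S_{r,\beta}(A_i\mid A)}\le\exp\Big(\frac{Cp}{K\ell^4}\Big).\tag{A.8}$$

*Proof:* Discard null cells. Call a cell *bad* if $Q^n(A_i)<e^{-4\ell B}$ or if it violates (A.7). By Lemma 2, the total $Q^n(\cdot\mid A)$-mass of the bad cells has prior mean at most
$$2^Be^{-2\ell B}+2e^{-d/10}\le3e^{-d/10}.$$
Thus, outside a set of prior probability $5e^{-d/20}$, this mass is at most $e^{-d/20}$ and $A$ itself satisfies (A.7).

Put $f_i=P_\beta(A_i\mid A)/S_{r,\beta}(A_i\mid A)$. Then $|\log f_i|\le2\zeta$ for all cells, and $|\log f_i|\le2\eta$ for cells that are not bad. The left side of (A.8) equals
$$1+\sum_iS_{r,\beta}(A_i\mid A)(f_i-1)^2\le1+(e^{2\eta}-1)^2+e^{6\zeta-d/20}.$$
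This is at most $\exp\{C\min(\eta,\eta^2)+N^{-2}\}$. Finally, $\min(\eta,\eta^2)\le p/(K\ell^4)$. ∎

#### Step 3: Induction over the rounds

By averaging, it suffices to treat deterministic protocols. Give every worker the master's sample $Z_1$ and all past messages. This makes the broadcasts redundant.

Let $A_k^s$ be the set of samples of worker $k$ that are consistent with its first $s$ messages, given $Z_1$ and the transcript. Let $\mathcal F_s$ be generated by $\beta$, $Z_1$ and the first $s$ rounds. Under the joint law $\mathbb P$, given $\mathcal F_s$, the workers' samples are independent with laws $P_\beta(\cdot\mid A_k^s)$.

For $0\le r\le R$, let $\mathbb P_r$ describe the same protocol when $\beta\sim\pi$, $Z_1\sim Q^n$, and the workers' samples have law $S_{r,\beta}$. Under $\mathbb P_r$, the vectors $\Delta_r,\dots,\Delta_R$ are independent of the earlier vectors and all the data. Define
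$$\Lambda_r=\prod_{k=2}^K\frac{P_\beta(A_k^r)}{S_{r,\beta}(A_k^r)},\qquad G_r=\{\Lambda_r\le e^\zeta\}.$$
Note that $\Lambda_0=1$. On $\mathcal F_r$, the density $d\mathbb P/d\mathbb P_r$ equals $\Lambda_r\,(dP_\beta/dQ^n)(Z_1)$. Therefore
$$\mathbb P(O\cap G_r)\le e^{2\zeta}\,\mathbb P_r(O)\qquad\text{for }O\in\mathcal F_r.\tag{A.9}$$

Let $O_0$ be the event that $Q^n(A_k^R)<e^{-2\ell B}$ for some $k$. Given $\beta$ and the other samples, $A_k^R$ has at most $2^{RB}$ possible values, and the realized one contains the sample of worker $k$. Hence
$$\mathbb P(O_0)\le Ke^\zeta2^{RB}e^{-2\ell B}=o(1).$$

For $r\ge1$, let $O_r$ be the following event: for some $k$ and some $s\le r$, we have $Q^n(A_k^{s-1})\ge e^{-2\ell B}$, but (A.8), with reference $S_{r,\beta}$, fails for the partition of $A_k^{s-1}$ by the next message. These partitions are determined before round $r$, so $O_r\in\mathcal F_{r-1}$.

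Under $\mathbb P_{r-1}$, the vector $\omega=(\Delta_{r-1},\dots,\Delta_R)$ is independent of the partitions and of $\Delta_0,\dots,\Delta_{r-2}$. Lemma 3 and (A.9) give
$$\mathbb P(O_r\cap G_{r-1})\le5KR\,e^{2\zeta-d/20}.$$

Next, write
$$\Lambda_r=\prod_{s\le r}\prod_{k\ge2}\frac{P_\beta(A_k^s\mid A_k^{s-1})}{S_{r,\beta}(A_k^s\mid A_k^{s-1})}.$$
Given $\mathcal F_{s-1}$, the factors of round $s$ are independent, and their means are the sums in (A.8). Whether these sums satisfy (A.8) is determined by $\mathcal F_{s-1}$, and all of them do outside $O_0\cup O_r$. Successive conditioning gives
$$\mathbb E[\Lambda_r;\,(O_0\cup O_r)^c]\le\exp(CRp/\ell^4)\le e^{\zeta/2}.$$
By Markov's inequality, $\mathbb P(G_r^c\setminus(O_0\cup O_r))\le e^{-\zeta/2}$. Summing over the first $r$ at which $G_r$ fails shows that $\mathbb P(G_R^c)=o(1)$.

Under $\mathbb P_R$, the output is independent of $\Delta_R$. Apply (A.6) to the line spanned by block $R$ of $\hat\beta$, and then use (A.9):
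$$\mathbb P(\|\hat\beta-\beta\|\le\delta_R/4)\le\mathbb P(G_R^c)+e^{2\zeta-d/8}=o(1).$$
This proves Proposition 1.

#### Step 4: A chain in $\mathcal P_\alpha$

Fix a smooth even function $\chi$ that equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. With $k=\lceil\ell\rceil$, put
$$W(t)=\sum_{i=-k}^k(-1)^i\frac{\binom{2k}{k+i}}{\binom{2k}k}\chi(t-i),\qquad s_j=\frac{\delta_{j-1}}{\ell^2}.$$
Then $W$ is even, $W=1$ on $[-1/4,1/4]$, and $|W''|\le C$. As a finite difference of order $2k$, it is orthogonal to all polynomials of degree less than $2k$. Two integrations by parts give
$$\int\psi(y-t)\,W''\Big(\frac{y-c}s\Big)dy=(2\tau-1)s^2\,W\Big(\frac{t-c}s\Big).\tag{A.10}$$
This is where the assumption $\tau\ne1/2$ enters.

Let $f(t)$ be an affine function of $t$ multiplied by $W''((c-t)/s_j)$. It is supported within $2\delta_{j-1}/\ell$ of $c$ and is orthogonal to polynomials of degree at most $2k$. The derivative of order $2k$ of a Gaussian density with standard deviation $\sigma$ is at most $(2k)!\,\sigma^{-2k-1}/\sqrt{2\pi}$ in absolute value. Expanding that density at $c$, we find that every Gaussian variable $g$ with $\sigma\ge\delta_{j-1}/4$ satisfies
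$$|Ef(g)|\le(8/\ell)^{2k+1}\sup|f|\le N^{-11}\sup|f|.\tag{A.11}$$

Define $Q$ as follows. With probability $1/2$, take $x\sim N(0,I_p)$, an independent $y\sim\mathrm{Unif}[-1,1]$, and $J=*$. Otherwise choose $j$ uniformly from $\{0,\dots,R\}$. Let $x$ be standard Gaussian on blocks $j-1$ and $j$ and zero elsewhere, where block $-1$ is empty and $t_{-1}=0$. Then, independently of $x$:

- with probability $\delta_{j-1}^\alpha$, take $J=j$ and $y\sim\mathrm{Unif}[-2\ell\delta_{j-1},2\ell\delta_{j-1}]$;
- otherwise take $J=*$ and $y\sim\mathrm{Unif}[-1,1]$.

Gaussian integration by parts gives
$$E_Q[x\psi(e_\beta)]=-\sum_j\lambda_j\Delta_j,\qquad0<\lambda_j\le1.$$
By rotational invariance, the $\lambda_j$ do not depend on $\beta$. Set
$$u_j=\nu_j\operatorname{sign}(t_j)\,W''\Big(\frac{y-t_{j-1}-t_j}{s_j}\Big),$$
where $\nu_j$ is determined by
$$\nu_j\,\frac{\delta_{j-1}^\alpha}{2(R+1)}\cdot\frac{(2\tau-1)s_j^2}{4\ell\delta_{j-1}}\sqrt{\frac2\pi}=\lambda_j\delta_j.$$
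The symmetry $(x,y)\mapsto(-x,-y)$ shows that $u_j$ is centered. Moreover,
$$\sup|u_j|\le\frac{C\ell^6\delta_j}{\delta_{j-1}^{1+\alpha}},\qquad Q(J=j,\ u_j\ne0)\le\frac{\delta_{j-1}^\alpha}{R+1}.\tag{A.12}$$
By (2), these bounds give $|u_j|\le\theta/2$ for $j\ge1$, $|u_0|\le C\ell^{-6}h$, and $E_Qu_J^2\le C\ell^{-12}h^2$. Thus (H1) holds, and (H2) follows from (A.11).

We now locate the population minimizer under $(1+u_J)Q$. Given $J=j$, we have $x^T\beta=t_{j-1}+t_j$. Except with probability $2e^{-\ell^2/4}$, this is at most $\ell\delta_{j-1}$ in absolute value, and the support of the perturbation then lies inside the range of $y$. Use (A.10) and
$$E_Q[x\operatorname{sign}(t_j)\mid J=j]=\sqrt{2/\pi}\,\Delta_j/\delta_j.$$
It follows that perturbation $j$ adds $\lambda_j\Delta_j+O(N^{-3})$ to the score at $\beta$. Therefore $\|\Psi(\beta)\|\le N^{-2}$.

The density of the law relative to $Q$ lies in $[1/2,3/2]$, so (C2) holds. By (A.2), $\|\beta_0-\beta\|\le CN^{-2}\le\delta_R/20$. This gives (C1) and, since $|y|\le2$, also (C3). Finally,
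$$P(y\in I\mid x)\le3\max_j\Big\{\min(1,|I|)+\delta_{j-1}^\alpha\min\Big(1,\frac{|I|}{\delta_{j-1}}\Big)\Big\}\le6|I|^\alpha,$$
which is (C4). Proposition 1 now gives $\mathcal E_R(\mathcal P_\alpha)\ge\delta_R/5$.

#### Step 5: A correctly specified family for $\alpha=1$

Let $I=[-\sqrt\tau,\sqrt{1-\tau}]$. Under $Q$, take independently $J$ uniform on $\{0,\dots,R\}$, $x\sim N(0,I_p)$ and $y\sim\mathrm{Unif}(I)$. For $t\in I$, the expectation $E_Q\psi(y-t)$ equals the polynomial
$$G(t)=\frac{\tau(\sqrt{1-\tau}-t)^2-(1-\tau)(\sqrt\tau+t)^2}{2|I|},$$
and $G(0)=0$. Put $c_j=\sum_{i=0}^{j-1}t_i$ and
$$u_j^\circ=-\frac{(R+1)|I|}{(2\tau-1)s_j^2}\,\{G(c_j+t_j)-G(c_j)\}\,1\{|t_j|\le\ell\delta_j\}\,W''\Big(\frac{y-c_j}{s_j}\Big).$$
For $y\in I$, this vanishes unless $|c_j|\le2$. It therefore satisfies (A.12) with $\alpha=1$. The factor in braces is affine in $t_{j-1}$, so (A.11) applies.

Call $x$ *regular* if $|t_j|\le\ell\delta_j$ for all $j$. This fails with probability at most $N^{-11}$. For regular $x$, each $u_j^\circ$ is supported inside $I$ as a function of $y$, and integrates to zero. Hence $E_Qu_j^\circ$ has absolute value at most $N^{-11}\sup|u_j^\circ|$. By rotational invariance, it does not depend on $\beta$. The centered functions $u_j=u_j^\circ-E_Qu_j^\circ$ thus form a chain.

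Now define a law with $x\sim N(0,I_p)$ as follows. For regular $x$, give $y$ the density
$$\frac1{|I|}\Big(1+\frac1{R+1}\sum_ju_j^\circ\Big)\quad\text{on }I.$$
For other $x$, let $y-x^T\beta\sim\mathrm{Unif}(I)$, which has $\tau$-expectile zero.

For regular $x$, we have $|x^T\beta-c_j|\le2\ell\delta_j\le s_j/4$. By (A.10),
$$E[\psi(e_\beta)\mid x]=G(x^T\beta)-\sum_{j=0}^R\{G(c_{j+1})-G(c_j)\}=G(0)=0.$$
So this law is correctly specified with $\beta_0=\beta$. Its errors and conditional densities are bounded, and it belongs to $\mathcal P_1$.

Its total variation distance from the $(x,y)$-marginal of $(1+u_J)Q$ is $O(N^{-11})$. The laws of the full samples therefore differ by $o(1)$, and Proposition 1 completes the proof. ∎

### Proof of Theorem 3

Put $\Psi_1=-\nabla L_1/2$, $\Psi_N=-\nabla L_N/2$ and
$$\Xi(b)=(\Psi_N-\Psi_1)(b)-(\Psi_N-\Psi_1)(\beta_0).$$
For fixed $b$ and a unit vector $v$, the variable $x^Tv\,\{\psi(e_b)-\psi(e_{\beta_0})\}$ has sub-exponential norm at most $C\|b-\beta_0\|$. Apply Bernstein's inequality [21, Ch. 2] over a $1/N$-net of $\mathcal B$ and a $1/2$-net of the unit sphere. These have at most $(3N)^p$ and $5^p$ points. With probability $1-o(1)$, the map $\Xi$ is also $4M$-Lipschitz. Hence, with probability $1-o(1)$,
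$$\|\Xi(b)\|\le C\sqrt\ell\,h\,\|b-\beta_0\|+C/N\qquad\text{for all }b\in\mathcal B.$$

By (C3), with probability at least $0.9$, we have $\|\Psi_1(\beta_0)\|\le Ch$ and $\|\Psi_N(\beta_0)\|\le Ch_N$. With probability $1-o(1)$, every surrogate in (1) is $\lambda$-strongly convex. Its gradient at $\beta_0$ is $-2\{\Psi_N(\beta_0)+\Xi(\beta^{(r-1)})\}$. Consequently,
$$\|\beta^{(0)}-\beta_0\|\le Ch,\qquad\|\beta^{(r)}-\beta_0\|\le Ch_N+C\sqrt\ell\,h\,\|\beta^{(r-1)}-\beta_0\|.$$
Iterating proves the bound.

Rounding the gradients to multiples of $N^{-2}$ adds at most $C/N$ in each step. By Markov's inequality, all local gradients are bounded by $N^2$ on $\mathcal B$ with probability $1-o(1)$. Thus $O(p\ell)$ bits per message suffice. ∎
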